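\documentclass[11pt]{article}
\usepackage[letterpaper,hmargin=1in,vmargin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\DeclareMathOperator{\Prob}{Prob}

\begin{document}

\begin{center}
{\Large\textbf{Countable additivity from symmetry by algorithmic randomness:\\[1.7mm]
Exchangeability and Kazhdan's property (T)}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
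\end{center}

\begin{quotation}
\noindent\textbf{Abstract.}
Tadaki characterized probability on a countably infinite sample space by \emph{ensembles}, which are Martin-L\"of random sequences for a countably additive distribution given in advance. We ask when the distribution, including its countable additivity, can instead be derived from a symmetry of the trials. A record of outcomes is called a \emph{collective} if it passes every effective test of the symmetry. The tests are defined by finite bets and mention no measure.

For exchangeable trials, the collectives are exactly the ensembles of discrete probability spaces, so countable additivity can be derived. For stationary trials it cannot: relative to any oracle, there are collectives whose limiting frequencies have arbitrarily small sum. Our main theorem locates the boundary for trials indexed by an infinite computable group $G$. Every collective is random for a countably additive invariant measure if and only if $G$ has Kazhdan's property~(T). For such groups, property~(T) is also equivalent to every binary collective being random for an ergodic measure, and to the law of large numbers holding for the oracle-free ensembles of every ergodic measure.
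\end{quotation}

\begin{quotation}
\noindent\textit{Key words\/}: probability, countable additivity, algorithmic randomness, operational characterization, ensemble, exchangeability, property~(T), ergodic decomposition
\end{quotation}

\section{Introduction}

A counter beside a weak radioactive source is read once a minute and produces a record such as
\[
 2,0,5,1,1,3,0,7,2,1,\dotsc
\]
No bound on the readings is known, so the sample space is $\N$. Tadaki~\cite{T19} proposed to identify such a record with an \emph{ensemble}, a Martin-L\"of random sequence for a possibly noncomputable distribution $P$ on $\N$. He showed that conditioning and independence can be expressed in terms of ensembles.

In this proposal the equality $\sum_aP(a)=1$ is assumed before the record is examined. Frequencies alone do not supply it, since every outcome has frequency zero in the sequence $0,1,2,3,\dotsc$. What an experimenter can state without a probability space is a \emph{symmetry}: for example, that the order of the trials is irrelevant, or that the origin of time is irrelevant. This suggests the following question.

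\begin{quote}
\textbf{Question}: Suppose that a record withstands every effective test of a symmetry. Is it random for a countably additive probability with that symmetry? Do its frequencies even add up to one?
\end{quote}

We show that both answers are yes for the order of the trials, and both are no for the origin of time. For trials indexed by an infinite computable group, both are yes exactly when the group has Kazhdan's property~(T).

\subsection{Historical background}

Kolmogorov~\cite{K33} adopted countable additivity as an expedient, and remarked that its empirical meaning is hard to explain. The limiting frequencies on which von Mises~\cite{vM57} based probability are in general only finitely additive. See Schurz and Leitgeb~\cite{SL08} for this long-standing difficulty of the frequency interpretation.

On a \emph{finite} sample space, a measure can be recovered from tests that do not specify one. Martin-L\"of~\cite{M66} defined binary Bernoulli sequences without reference to a parameter. Levin~\cite{L73} showed that a sequence passes the tests common to an \emph{effectively compact} class of measures if and only if it is random for a member of the class. The theory was developed by G\'acs~\cite{G05} and by Bienvenu, G\'acs, Hoyrup, Rojas, and Shen~\cite{BGHRS}. On the sample space $\N$, neither the i.i.d.\ measures nor the stationary measures form a compact class. Levin's argument then yields only a finitely additive probability. Canel~\cite{C26} discusses another failure of a compactness argument on the Baire space.

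Two further lines of work are related to ours. Kjos-Hanssen~\cite{KH10} proved that tests for a Bernoulli measure on binary sequences gain nothing from oracle access to the measure. This was extended in~\cite{BGHRS} to effectively compact, effectively orthogonal classes. It was also shown there that some ergodic measures lie in no effectively compact class of ergodic measures. In the other line, V'yugin~\cite{V98} proved that frequencies converge at random points of computable stationary measures, and Hoyrup~\cite{H13} gave conditions under which such points are random for an ergodic component.

Finally, Glasner and Weiss~\cite{GW97} proved that the ergodic measures on $\{0,1\}^G$ form a closed set when the countable group $G$ has property~(T), and are dense among the invariant measures otherwise. Their theorem concerns measures. We use it to obtain a dichotomy for individual records.

\subsection{Contribution of the paper}

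We define a \emph{collective} for a symmetry by means of finite bets, and prove the following.

First, for exchangeable trials, the collectives are exactly Tadaki's ensembles (Theorem~\ref{thm-exch}). Hence his thesis that independent repeated trials produce an ensemble has a formulation in which no probability space appears. The same is true of his notion of independence of ensembles.

Second, for an infinite computable group acting on itself, property~(T) is equivalent to each of six statements about individual records (Theorem~\ref{thm-main}). These include the countable additivity of the frequencies of every collective, where frequencies are taken along a random walk on the group.

Third, when such a group lacks property~(T), the failure is severe and no oracle repairs it. The frequencies of a collective can contain any prescribed finitely additive invariant probability with weight $1-\varepsilon$ (Theorem~\ref{thm-negative}).

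The positive direction combines Levin's compactness argument with a variant of the recurrence argument of Ku\v{c}era~\cite{Ku85} (see also~\cite{BDHMS}). The main new construction is Theorem~\ref{thm-construction}, which gives the negative direction and makes no use of computability.

\subsection{Organization of the paper}

Section~\ref{sec-prelim} fixes notation and states the results that we quote. Section~\ref{sec-coll} introduces collectives and their frequencies. Section~\ref{sec-unif} derives countable additivity from a uniform law of large numbers and applies this to discrete probability spaces. Section~\ref{sec-main} states and proves the main theorem. Section~\ref{sec-concl} contains concluding remarks.

\section{Preliminaries}\label{sec-prelim}

\subsection{Basic notation and definitions}

We write $\N=\{0,1,2,\dotsc\}$ and $\N^+=\N\setminus\{0\}$. The sample space is $\N$. Any infinite recursively enumerable (r.e.) sample space reduces to this one by a computable bijection.

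A \emph{computable group} is a group on a recursive subset of $\N$ with computable multiplication. A \emph{symmetry} $(G,I)$ is a computable action of a computable group $G$ on an infinite recursive set $I$ of trials. The \emph{regular symmetry} of an infinite computable group $G$ is its action on $I=G$ by left multiplication. The identity of $G$ is denoted by $e$.

A \emph{record} is an element of $\N^I$. We regard $\N^I$ as a dense subset of the compact space
\[
 \X:=(\N\cup\{\infty\})^I,
\]
where $\N\cup\{\infty\}$ is the one-point compactification of $\N$. The group acts on $\X$ by $(gx)(i)=x(g^{-1}i)$. The constant points with values $0,1,\infty$ are denoted by $\mathbf0,\mathbf1,\boldsymbol\infty$, and $\delta_x$ is the unit mass at $x$.

A \emph{pattern} $\sigma$ is a function from a finite subset of $I$ to $\N$. Its \emph{cylinder} $[\sigma]$ is the set of all $x\in\X$ extending $\sigma$. The clopen subsets of $\X$ are the finite Boolean combinations of cylinders, and the cylinders containing a record form a neighborhood base at that record. A \emph{local function} is a finite real linear combination of indicators of cylinders. The space $\X$ is computably homeomorphic to the Cantor space.

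For $L\in\N^+$, the \emph{truncation} $\tau_L\colon\X\to\X$ is given by $(\tau_Lx)(i)=\min(x(i),L)$. It is computable and commutes with the action. For each clopen set $C$ we have
\begin{equation}\label{eq-trunc}
 \tau_L^{-1}C=C\quad\text{for all sufficiently large }L.
\end{equation}

\subsection{Invariant measures}

Let $\Prob(\X)$ be the compact metrizable space of Borel probability measures on $\X$, with the weak topology. By compactness, its elements correspond exactly to the \emph{finitely additive} probabilities on the algebra generated by the cylinders of $\N^I$. Such a probability is countably additive on $\N^I$ if and only if the corresponding measure satisfies $\mu(\N^I)=1$. In this case we call $\mu$ \emph{proper}. The function $\mu\mapsto\mu(B)$ is lower semicontinuous for open $B$ and upper semicontinuous for closed $B$.

Let $\M$ be the set of $G$-invariant measures in $\Prob(\X)$, and let $\E\subset\M$ be the set of ergodic ones. The set $\E$ consists of the extreme points of $\M$ and is a $G_\delta$ set. Every member of $\M$ is a mixture of members of $\E$.

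Besides the mean ergodic theorem, we use two classical inequalities.

\begin{theorem}[Hopf, see \cite{Kr85}; Bishop \cite{B67}]\label{thm-classical}\
\begin{enumerate}
\item Let $T$ be a positive linear contraction of $L^1(\mu)$, let $f\in L^1(\mu)$, and let $B=\{\sup_{n\ge1}\sum_{k<n}T^kf>0\}$. Then $\int_Bf\,d\mu\ge0$.
\item For all rationals $a<b$ there is $c\in\N^+$ such that, for every probability-preserving transformation and every measurable function with values in $[0,1]$, the expected number of upcrossings of the Birkhoff averages from below $a$ to above $b$ is at most $c$.\qed
\end{enumerate}
\end{theorem}

A countable group $G$ has \emph{property~(T)} if there are a nonempty finite set $S\subset G$ and $\kappa>0$ such that
\begin{equation}\label{eq-T}
 \max_{s\in S}\norm{\pi(s)\xi-\xi}\ge\kappa\norm{\xi}
\end{equation}
for every unitary representation $\pi$ of $G$ without nonzero invariant vectors and every vector $\xi$. For example, $\mathrm{SL}_3(\Z)$ has property~(T), whereas infinite amenable groups and nontrivial free groups do not~\cite{BHV}.

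\begin{theorem}[Glasner and Weiss \cite{GW97}]\label{thm-GW}
If a countable group $G$ does not have property~(T), then the ergodic measures are dense among the invariant probability measures on $\{0,1\}^G$.\qed
\end{theorem}

\subsection{Martin-L\"of randomness with respect to an arbitrary measure}

A \emph{test} is a sequence $(U_n)_{n\ge1}$ of subsets of $\X$, each the union of a family of clopen sets that is r.e.\ uniformly in $n$. If the enumeration uses an oracle $Z$, we speak of a \emph{$Z$-test}. A test is \emph{valid for $\mu$} if $\mu(U_n)\le2^{-n}$ for all $n$. A point \emph{passes} the test if it lies outside some $U_n$.

If $(U_n)$ is valid for $\mu$, then so is $(\bigcup_{k>n}U_k)_n$. Hence a point that passes all tests valid for $\mu$ lies in only finitely many levels of each of them. This remains true for tests whose bound holds only for large $n$, and it relativizes to every oracle.

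A \emph{name} of $\mu$ is a function that assigns to each pair $(\sigma,k)$ a rational within $2^{-k}$ of $\mu([\sigma])$.

\begin{definition}[Ensemble and randomness]
Let $\mu\in\Prob(\X)$ and let $\alpha$ be a record.
\begin{enumerate}
\item $\alpha$ is an \emph{ensemble for $\mu$} if it passes every test valid for $\mu$.
\item $\alpha$ is \emph{$\mu$-random} if, for some name $Z$ of $\mu$, it passes every $Z$-test valid for $\mu$.\qed
\end{enumerate}
\end{definition}

The first notion is also called blind or Hippocratic randomness. Suppose that $I=\N^+$ and that $\mu$ is the product measure of a distribution $P$ on $\N$. Then it is Tadaki's notion of an ensemble for $P$~\cite[Sections~6 and~7]{T19}, because replacing each clopen set by the cylinders that it contains does not change a test on $\N^I$. The second notion is the standard one for noncomputable measures. It has the following description.

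\begin{theorem}[Levin \cite{L73}, G\'acs \cite{G05}, Day and Miller \cite{DM13}]\label{thm-uniform}
There are uniformly effectively open sets $V_n\subset\Prob(\X)\times\X$ whose sections $V_n^\mu$ satisfy $\mu(V_n^\mu)\le2^{-n}$ for every $\mu$, and such that a record is $\mu$-random if and only if it lies outside some $V_n^\mu$.\qed
\end{theorem}

\section{Collectives}\label{sec-coll}

\subsection{Tests of a symmetry}

Fix a symmetry $(G,I)$. Someone who accepts the symmetry regards the exchange of a payoff $h(g\alpha)$ for the payoff $h(\alpha)$ as fair. Accordingly, a \emph{symmetric bet} is a finite sum
\[
 b=\sum_j(h_j-h_j\circ g_j)
\]
with local functions $h_j$ and $g_j\in G$. The \emph{price} of a local function $f$ is
\[
 p(f):=\inf\{c\mid\text{there is a symmetric bet $b$ with $f\le c+b$ on $\N^I$}\}.
\]
The price of a clopen set is the price of its indicator. Functionals of this kind are familiar from the theory of invariant previsions~\cite{dCM07}.

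\begin{definition}[Collective]
A test $(U_n)$ is \emph{symmetric} if every clopen subset of $U_n$ has price at most $2^{-n}$, for every $n$. A record is a \emph{collective} if it passes every symmetric test. It is a \emph{$Z$-collective} if it passes every symmetric $Z$-test.\qed
\end{definition}

We borrow the word from von Mises, but use bets in place of his selection rules. The next proposition translates the definition into the language of measures.

\begin{proposition}\label{prop-dual}
For a test, possibly with an oracle, the following conditions are equivalent.
\begin{enumerate}
\item It is symmetric.
\item It is valid for every $\mu\in\M$.
\item It is valid for every proper $\mu\in\E$.
\end{enumerate}
\end{proposition}

\begin{proof}
An inequality between local functions extends from $\N^I$ to $\X$ by continuity, and symmetric bets have integral zero under each $\mu\in\M$. Thus $\mu(C)\le p(1_C)$ for clopen $C$. Since an open set is an increasing union of clopen sets, (i) implies (ii). Clearly (ii) implies (iii).

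Assume (iii), and let $C\subset U_n$ be clopen. Symmetric bets form a vector space and vanish at $\mathbf0$. Hence $p$ is a sublinear functional with $f(\mathbf0)\le p(f)\le\max f$. By the Hahn--Banach theorem there is a linear functional $\ell\le p$ on the local functions with $\ell(1_C)=p(1_C)$. We have $\min f\le\ell(f)\le\max f$. Also $\ell(b)=0$ for symmetric bets, because $p(\pm b)\le0$. Therefore $\ell$ is integration against some $\mu\in\M$.

By \eqref{eq-trunc}, the image measure $\tau_L\mu$ gives $C$ the measure $p(1_C)$ when $L$ is large. Some ergodic component $\nu$ of $\tau_L\mu$ is carried by $\{0,\dots,L\}^I$ and satisfies $\nu(C)\ge p(1_C)$. Thus $p(1_C)\le2^{-n}$.
\end{proof}

In particular, every ensemble for an invariant measure is a collective. We shall also need large closed sets of collectives. Given an oracle $Z$, list the symmetric $Z$-tests as $U^1,U^2,\dotsc$, not necessarily effectively. For $c\in\N^+$ put
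\begin{equation}\label{eq-K}
 K^Z_c:=\X\setminus\bigcup_{i\ge1}U^i_{i+c}.
\end{equation}
This set is closed, all records in it are $Z$-collectives, and $\mu(K^Z_c)\ge1-2^{-c}$ for every $\mu\in\M$. We write $K_c$ when there is no oracle.

The following proposition is Levin's compactness argument~\cite{L73,BGHRS}.

\begin{proposition}\label{prop-Levin}
Let $H$ be an effectively closed subset of $\Prob(\X)$ that contains $\E$. Then every collective is $\mu$-random for some $\mu\in H$.
\end{proposition}

\begin{proof}
Let $U_n=\{x\mid(\mu,x)\in V_n\text{ for all }\mu\in H\}$. Since $\Prob(\X)$ is effectively compact, so is $H$, and the sets $U_n$ are uniformly effectively open. For $\mu\in\E$ we have $U_n\subset V_n^\mu$. Thus $(U_n)$ is symmetric by Proposition~\ref{prop-dual}. A collective lies outside some $U_n$, hence outside $V_n^\mu$ for some $\mu\in H$. Now apply Theorem~\ref{thm-uniform}.
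\end{proof}

Taking $H=\M$, we see that for every symmetry the collectives are the records that are random for some \emph{finitely additive} invariant probability. Our question is whether this probability can be chosen proper.

\subsection{Frequencies}

In this subsection the symmetry is regular. Fix a computable probability distribution $m$ on $G$ whose support generates $G$ as a group. Put
\[
 Tf(x):=\sum_{g\in G}m(g)f(g^{-1}x),\qquad F_n:=\frac1n\sum_{k<n}T^k .
\]
Define $Q_n^x\in\Prob(\X)$ by $\int f\,dQ^x_n=F_nf(x)$. It records the expected frequencies of the patterns of $x$ seen by a random walk with steps distributed according to $m$. For $G=\Z$ and $m=\delta_1$, these are the ordinary relative frequencies at the times $0,\dots,n-1$.

The operators $F_n$ preserve continuity and computability of functions. For $\mu\in\M$, the operator $T$ is a positive contraction of $L^1(\mu)$ and of $L^2(\mu)$, and $T1=1$. By strict convexity, a vector of $L^2(\mu)$ fixed by $T$ is fixed by the support of $m$, and so by $G$. The mean ergodic theorem therefore gives
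\begin{equation}\label{eq-mean}
 F_n1_C\to\mu(C)\ \text{ in }L^2(\mu)\qquad(\mu\in\E,\ C\text{ clopen}).
\end{equation}
Let $\mu\in\M$, $h\ge0$, and $s>0$. Applying Theorem~\ref{thm-classical}(i) to $h-s$ and to $s-1_C$, we obtain
\begin{equation}\label{eq-max}
 \mu\Bigl(\sup_nF_nh>s\Bigr)\le\frac1s\int h\,d\mu,
 \qquad
 \mu\Bigl(C\cap\Bigl\{\inf_nF_n1_C<s\Bigr\}\Bigr)\le s .
\end{equation}

Frequencies always exist in a collective. The proof adapts that of V'yugin~\cite{V98}.

\begin{proposition}\label{prop-freq}
For every collective $\alpha$, the measures $Q_n^\alpha$ converge to a measure $Q^\alpha\in\Prob(\X)$. Moreover, $Q^\alpha(C)>0$ for every clopen set $C$ containing $\alpha$.
\end{proposition}

\begin{proof}
Fix a clopen set $C$ and rationals $a<b$. The map
\[
 (x,\omega_1\omega_2\dotsc)\mapsto(\omega_1^{-1}x,\omega_2\omega_3\dotsc)
\]
preserves $\mu\times m^\infty$ for every $\mu\in\M$. Let $u(x,\omega)$ be the number of upcrossings from below $a$ to above $b$ of the Birkhoff averages of $1_C(x)$ under this map. Put $t(x)=\int u(x,\omega)\,dm^\infty(\omega)$. The function $t$ is lower semicomputable, and Theorem~\ref{thm-classical}(ii) gives $\int t\,d\mu\le c$ for all $\mu\in\M$. Thus the sets $\{t>c2^n\}$ form a symmetric test, and $t(\alpha)<\infty$.

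Since $a$ and $b$ are arbitrary, the Birkhoff averages at $(\alpha,\omega)$ converge for almost every $\omega$. Their expectations $F_n1_C(\alpha)$ converge by bounded convergence. As this holds for all clopen $C$, the limit $Q^\alpha$ exists.

By \eqref{eq-max}, the sets $C\cap\{\inf_nF_n1_C<2^{-k}\}$, $k\ge1$, also form a symmetric test. This proves the last assertion.
\end{proof}

For a record $\alpha$ and $a\in\N$, the \emph{frequency of $a$} is
\[
 P_\alpha(a):=\lim_{n\to\infty}Q^\alpha_n(\{x\mid x(e)=a\}),
\]
provided that the limit exists. The next lemma uses a standard argument of effective ergodic theory (compare~\cite{AGT10}).

\begin{lemma}\label{lem-random}
Let $\mu\in\M$, and let $\alpha$ be a $\mu$-random record.
\begin{enumerate}
\item If $\mu$ is proper, then $\sum_aP_\alpha(a)=1$.
\item If $\mu$ is ergodic, then $Q^\alpha=\mu$.
\end{enumerate}
\end{lemma}

\begin{proof}
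The record $\alpha$ is a collective, so $Q^\alpha$ exists. Let $Z$ be a name of $\mu$ that witnesses the randomness of $\alpha$. Suppose that $h_k\ge0$ are uniformly $Z$-computable functions on $\X$ with $\int h_k\,d\mu<4^{-k}$. By \eqref{eq-max}, the sets $\{\sup_nF_nh_k>2^{-k}\}$ form a $Z$-test valid for $\mu$. Hence
\begin{equation}\label{eq-hk}
 \int h_k\,dQ^\alpha\le2^{-k}\quad\text{for all large }k.
\end{equation}

For (i), use $Z$ to find $N_k$ with $\mu(x(e)>N_k)<4^{-k}$, and let $h_k$ be the indicator of this clopen event. Then \eqref{eq-hk} gives $\sum_{a\le N_k}P_\alpha(a)\ge1-2^{-k}$ for large $k$.

For (ii), let $C$ be clopen. By \eqref{eq-mean}, we can use $Z$ to find $n_k$ such that $h_k=\abs{F_{n_k}1_C-\mu(C)}$ has integral less than $4^{-k}$. For continuous $f$ we have $\abs{F_n(Tf-f)}\le2\norm f_\infty/n$, and so $\int Tf\,dQ^\alpha=\int f\,dQ^\alpha$. Consequently $\abs{Q^\alpha(C)-\mu(C)}\le\int h_k\,dQ^\alpha$, which tends to zero.
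\end{proof}

\section{Countable additivity from a uniform law of large numbers}\label{sec-unif}

\subsection{The measure determined by a collective}

We return to an arbitrary symmetry $(G,I)$. An \emph{averaging operator} is a finite convex combination, with rational weights, of operators $f\mapsto f\circ g$ with $g\in G$.

\begin{definition}[Uniform law of large numbers]
A symmetry obeys the \emph{uniform law of large numbers} if, from a pattern $\sigma$ and a rational $\varepsilon>0$, one can compute an averaging operator $R$ such that
\[
 \int\bigl(R1_{[\sigma]}-\mu([\sigma])\bigr)^2\,d\mu\le\varepsilon
\]
for every $\mu\in\E$.\qed
\end{definition}

\begin{theorem}\label{thm-positive}
Suppose that a symmetry obeys the uniform law of large numbers, and let $\alpha$ be a collective. Then $\alpha$ is an ensemble for exactly one ergodic measure $\mu$. This measure is proper, $\alpha$ is $\mu$-random, and $\alpha$ computes a name of $\mu$.
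\end{theorem}

\begin{proof}
List the patterns effectively as $\sigma_1,\sigma_2,\dotsc$. For $j,n\ge1$ compute an average $u_{j,n}=R_{j,n}1_{[\sigma_j]}$ such that
\begin{equation}\label{eq-var}
 \int\bigl(u_{j,n}-\mu([\sigma_j])\bigr)^2\,d\mu\le2^{-j-3n}
\end{equation}
for all $\mu\in\E$. Chebyshev's inequality gives
\begin{equation}\label{eq-cheb}
 \mu\bigl(\abs{u_{j,n}-\mu([\sigma_j])}\ge2^{-n}\bigr)\le2^{-j-n}\qquad(\mu\in\E).
\end{equation}

\emph{Existence.}
Suppose that $\mu\in\M$ satisfies \eqref{eq-var} for all $j$ and $n$. The functions $u_{j,n}$ and $1_{[\sigma_j]}$ have the same conditional expectation given the invariant sets. By \eqref{eq-var}, this conditional expectation is constant. Since local functions are dense in $L^2(\mu)$, the measure $\mu$ is ergodic. Thus $\E$ is defined by invariance together with \eqref{eq-var}, and is effectively closed. By Proposition~\ref{prop-Levin}, $\alpha$ is $\mu$-random for some $\mu\in\E$. We fix this $\mu$.

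\emph{Uniqueness.}
Let $\alpha$ be an ensemble for $\nu\in\E$. Fix $j$ and rationals $r<\nu([\sigma_j])<r'$. The sets $\{u_{j,n}\notin[r,r']\}$, $n\ge1$, form a test without oracle. By \eqref{eq-cheb}, they have $\nu$-measure at most $2^{-n}$ for large $n$, so $\alpha$ lies in only finitely many of them. Hence $\nu([\sigma_j])=\lim_nu_{j,n}(\alpha)$ for every $j$, and this determines $\nu$.

\emph{Countable additivity.}
Suppose that $\theta:=\mu(x(i)=\infty)>0$ for some $i\in I$. Define $\psi\colon\X\to\X$ by $(\psi x)(l)=1$ if $x(l)=\infty$, and $(\psi x)(l)=0$ otherwise. This map is Borel and commutes with the action, so $\psi\mu\in\E$.

Let $\sigma_j$ be the pattern $i\mapsto1$, so that $(\psi\mu)([\sigma_j])=\theta$. The function $u_{j,n}$ is a weighted average of the indicators of the events $x(l)=1$, where $l$ ranges over a finite set $B_n$ computable from $n$. Let $U_n$ be the union of all cylinders with domain $B_n$. If $x\in U_n$, then $x$ is finite on $B_n$, and hence $u_{j,n}(\psi x)=0$. Applying \eqref{eq-cheb} to $\psi\mu$, we get $\mu(U_n)\le2^{-n}$ whenever $2^{-n}\le\theta$. But every record belongs to every $U_n$. This contradicts the fact that $\alpha$ is an ensemble for $\mu$. Therefore $\mu$ is proper.

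\emph{Computation of $\mu$.}
Let $Z$ be a name of $\mu$ that witnesses the randomness of $\alpha$. By \eqref{eq-cheb}, the sets $\bigcup_j\{\abs{u_{j,n}-\mu([\sigma_j])}>2^{-n}\}$ form a $Z$-test valid for $\mu$. Thus $\alpha$ avoids them for all $n\ge n_0$, for some $n_0\ge1$. Then $(\sigma_j,k)\mapsto u_{j,k+n_0}(\alpha)$ is a name of $\mu$.
\end{proof}

\subsection{Discrete probability spaces}

By \emph{exchangeability} we mean the action on $\N^+$ of the permutations that move only finitely many points. By \emph{$k$-fold exchangeability} we mean the action of the $k$th power of this group on $\{1,\dots,k\}\times\N^+$, in which each row is permuted separately. Following~\cite[Section~9]{T19}, ensembles $\alpha_1,\dots,\alpha_k$ for $P_1,\dots,P_k$ are \emph{independent} if the sequence of tuples $(\alpha_1(n),\dots,\alpha_k(n))$ is an ensemble for $P_1\times\dots\times P_k$.

\begin{theorem}[Ensembles without a probability space]\label{thm-exch}\
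\begin{enumerate}
\item A sequence of natural numbers is a collective for exchangeability if and only if it is an ensemble for some distribution $P$ on $\N$ with $\sum_aP(a)=1$. In this case $P(a)$ is the limiting relative frequency of $a$, and the sequence is random for the product measure of $P$.
\item Sequences $\alpha_1,\dots,\alpha_k$ of natural numbers are the rows of a collective for $k$-fold exchangeability if and only if they are independent ensembles for some distributions $P_1,\dots,P_k$ on $\N$.
\end{enumerate}
No computability of the distributions is assumed.
\end{theorem}

\begin{proof}
We use de Finetti's theorem in its form for $k$ separately exchangeable rows (see~\cite[Section~3]{A85}). It says that under an ergodic measure all coordinates are independent, and those in the $l$th row have a common distribution $P_l$ on $\N\cup\{\infty\}$.

Given a pattern, we can compute $L$ translates of it with pairwise disjoint domains. The average of their indicators has variance at most $1/L$ under every ergodic measure. Hence the uniform law of large numbers holds. By Theorem~\ref{thm-positive}, a collective is random for such a product measure, and this measure is proper. Properness means that $P_l(\infty)=0$ for each $l$. The rows are ensembles for $P_1,\dots,P_k$, because a test for one row is also a test for the array.

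Conversely, these product measures are invariant, so their ensembles are collectives. The statement on frequencies is the law of large numbers for ensembles~\cite[Section~7.2]{T19}.
\end{proof}

\section{Countable additivity and property (T)}\label{sec-main}

\subsection{The main theorem}

Throughout this section, $G$ is an infinite computable group with its regular symmetry. Frequencies are taken with respect to an arbitrary computable distribution $m$ whose support generates $G$.

\begin{theorem}[Main theorem]\label{thm-main}
For an infinite computable group $G$, the following conditions are equivalent.
\begin{enumerate}
\item $G$ has property~(T).
\item Every collective is $\mu$-random for some countably additive invariant probability measure $\mu$ on $\N^G$.
\item Every collective $\alpha$ satisfies $\sum_aP_\alpha(a)=1$.
\item There is an $F_\sigma$ subset of $\N^G$, of measure one for every proper ergodic measure, at each point of which the frequencies $P_\alpha(a)$ exist and have sum one.
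\item Every collective in $\{0,1\}^G$ is $\mu$-random for some ergodic measure $\mu$.
\item For every ergodic measure $\mu$, every ensemble for $\mu$ is $\mu$-random.
\item For every ergodic measure $\mu$, every ensemble $\alpha$ for $\mu$ satisfies $Q^\alpha=\mu$.\qed
\end{enumerate}
\end{theorem}

Condition (iv) does not mention tests. Its failure rules out every criterion of the form ``a lower semicontinuous deficiency is finite'' that holds almost surely for all proper ergodic measures, whether or not the deficiency is effective.

For groups without property~(T) we prove more. Let $A$ be either $\N$ or $\{0,1\}$. Let $\M_A$ be the set of invariant measures carried by the closure of $A^G$ in $\X$. Thus $\M_\N=\M$.

\begin{theorem}\label{thm-negative}
Suppose that the infinite computable group $G$ does not have property~(T). For every oracle $Z$, every $\lambda\in\M_A$, and every $\varepsilon\in(0,1)$, there is a $Z$-collective $\alpha\in A^G$ with
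\[
 Q^\alpha\ge(1-\varepsilon)\lambda .
\]
In particular, there is a $Z$-collective $\alpha\in\N^G$ with $\sum_aP_\alpha(a)\le\varepsilon$.\qed
\end{theorem}

The value $\varepsilon=0$ cannot be allowed, since $P_\alpha(\alpha(e))>0$ by Proposition~\ref{prop-freq}. The rest of this section proves the two theorems.

\subsection{The proof that property (T) is sufficient}

\begin{proposition}\label{prop-T}
Every symmetry whose group has property~(T) obeys the uniform law of large numbers.
\end{proposition}

\begin{proof}
Take $S$ and a rational $\kappa\in(0,1]$ as in \eqref{eq-T}, and define the averaging operator
\[
 Rf=\frac f2+\frac1{4\abs S}\sum_{s\in S}(f\circ s+f\circ s^{-1}).
\]
Let $\mu\in\E$. The representation of $G$ on the functions of mean zero in $L^2(\mu)$ has no nonzero invariant vector. On this space $R$ is self-adjoint and positive semidefinite, and
\[
 \langle f-Rf,f\rangle=\frac1{4\abs S}\sum_{s\in S}\norm{f\circ s-f}^2\ge\frac{\kappa^2}{4\abs S}\norm f^2 .
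\]
So its norm is at most $\rho:=1-\kappa^2/(4\abs S)<1$. Hence $\norm{R^n1_{[\sigma]}-\mu([\sigma])}_2\le\rho^n$ for all $\sigma$ and all $\mu\in\E$, and $R^n$ is an averaging operator computable from $n$.
\end{proof}

Now assume condition (i) of Theorem~\ref{thm-main}. Proposition~\ref{prop-T} and Theorem~\ref{thm-positive} give (ii) and (v). They also give (vi), because an ensemble for an ergodic measure is a collective and is an ensemble for no other ergodic measure.

Three further implications hold for every $G$. Lemma~\ref{lem-random} gives (ii)$\Rightarrow$(iii) and (vi)$\Rightarrow$(vii). The set $\N^G\cap\bigcup_cK_c$ shows that (iii)$\Rightarrow$(iv). It therefore remains to refute (iv), (v), and (vii) when $G$ lacks property~(T).

\subsection{The construction of a record with prescribed frequencies}

From now until the end of Section~\ref{sec-main}, we assume that $G$ does not have property~(T). We first extend Theorem~\ref{thm-GW} to our alphabets, using the splicing idea of~\cite{GW97}.

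\begin{lemma}\label{lem-dense}
The proper ergodic measures in $\M_A$ form a dense $G_\delta$ subset of $\M_A$.
\end{lemma}

\begin{proof}
An invariant measure $\mu$ is proper if and only if for every $k$ there is $L$ with $\mu(x(e)\le L)>1-1/k$. This is a $G_\delta$ condition, and so is ergodicity. By \eqref{eq-trunc}, we have $\tau_L\mu\to\mu$. Hence it suffices to prove that, for each $L$, the ergodic measures are dense among the invariant measures on $\{0,\dots,L\}^G$.

Let $\mu_0,\mu_1$ be ergodic measures on this space. By Theorem~\ref{thm-GW} there are ergodic measures $\beta_n$ on $\{0,1\}^G$ that converge to $(\delta_{\mathbf0}+\delta_{\mathbf1})/2$. Almost every ergodic component of $\beta_n\times\mu_0\times\mu_1$ has marginals $\beta_n,\mu_0,\mu_1$. Choose such a component $J_n$, and pass to a subsequence that converges to some $J$. The map
\[
 \Phi(y,x_0,x_1)(g):=x_{y(g)}(g)
\]
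is continuous and commutes with the action. So the measures $\Phi J_n$ are ergodic and converge to $\Phi J$.

Under $J$, each of the invariant events $y=\mathbf0$ and $y=\mathbf1$ has probability $1/2$. The two conditional laws of $x_i$ are invariant and have average $\mu_i$. As $\mu_i$ is extreme, both equal $\mu_i$. Hence $\Phi J=(\mu_0+\mu_1)/2$. It follows that the closure of the ergodic measures is closed under midpoints, and so is convex. By the Krein--Milman theorem it contains every invariant measure.
\end{proof}

The following theorem is the core of the proof.

\begin{theorem}\label{thm-construction}
Let $K\subset\X$ be closed, and let $W$ be a convex, relatively open subset of $\M_A$ with $\inf_{\nu\in W}\nu(K)>0$. Let $\lambda\in\M_A$ and $0<\gamma<\theta\le1$. Suppose that some $\nu_0\in W$ satisfies $\nu_0\ge\theta\lambda$. Then there is $\alpha\in K\cap A^G$ such that some limit point $Q$ of the sequence $(Q_n^\alpha)$ satisfies $Q\ge\gamma\lambda$.\qed
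\end{theorem}

We obtain $\alpha$ from a decreasing sequence of finite unions of cylinders. The difficulty is that $K$ may miss the cylinders that we select at a given stage. To prevent this, we select them with the help of an ergodic measure that nearly \emph{minimizes} the remaining mass of $K$. Mixing with this measure then forces a definite part of $K$ to stay inside the selected cylinders.

List the clopen sets of positive $\lambda$-measure as $C_1,C_2,\dotsc$, and put
\[
 \varphi_N(\nu):=\min_{j\le N}\frac{\nu(C_j)}{\lambda(C_j)}\qquad(\nu\in\Prob(\X),\ N\ge1).
\]
These functions are nonnegative, continuous, and concave, and $\varphi_{N+1}\le\varphi_N$. An \emph{$A$-cylinder} is the cylinder of a pattern with values in $A$.

Consider triples $(D,W,\theta)$ in which $D$ is a finite union of $A$-cylinders, $W$ is a convex, relatively open subset of $\M_A$, and $\theta>0$. We call such a triple \emph{admissible} if
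\begin{enumerate}
\item[(a)] $\inf_{\nu\in W}\nu(D\cap K)>0$, and
\item[(b)] for every $N$, the set $W(N):=\{\nu\in W\mid\varphi_N(\nu)>\theta\}$ is nonempty.
\end{enumerate}
For an admissible triple, the compact set $D\cap K$ is nonempty. One stage of the construction is carried out by the next lemma.

\begin{lemma}\label{lem-step}
Let $(D,W,\theta)$ be admissible. Let $t\in(0,1)$, let $k\ge1$, and let $B\subset G$ be finite. Then there are an admissible triple $(D',W',(1-t)\theta)$ and an integer $n\ge k$ such that
\begin{enumerate}
\item $D'\subset D$, and $D'$ is a finite union of $A$-cylinders whose domains contain $B$;
\item $\varphi_k(Q_n^x)>\theta$ for every $x\in D'$.
\end{enumerate}
\end{lemma}

\begin{proof}
The sets $W(N)$ are nonempty, convex, relatively open, and decreasing. Hence the numbers
\[
 a_N:=\inf_{\nu\in W(N)}\nu(D\cap K)
\]
are nondecreasing and converge to some $a\in(0,1]$. Put $\eta=ta/4$, and fix $N\ge k$ with
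\begin{equation}\label{eq-aN}
 a_N>a-\eta .
\end{equation}
For every $l$, let
\[
 W^*(l):=\{\nu\in W(l)\mid\nu(D\cap K)<a+\eta\}.
\]
This set is nonempty because $a_l\le a$. It is relatively open because $D\cap K$ is closed. By Lemma~\ref{lem-dense}, we can choose a proper ergodic measure $\mu\in W^*(N)$. Note that $\mu(A^G)=1$.

We first choose $n$ and $D'$. We have $\varphi_k(\mu)\ge\varphi_N(\mu)>\theta$. By \eqref{eq-mean}, applied to $C_1,\dots,C_k$, there is $n\ge k$ such that the open set
\[
 O:=\{x\in\X\mid\varphi_k(Q_n^x)>\theta\}
\]
satisfies $\mu(O)>1-\eta$. Consider the $A$-cylinders that are contained in $D\cap O$ and whose domains contain $B$. There are countably many of them, and they cover $D\cap O\cap A^G$. Hence some finite union $D'$ of them satisfies
\begin{equation}\label{eq-loss}
 \mu(D\setminus D')<\eta .
\end{equation}
Assertions (i) and (ii) hold by construction.

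Next we define
\[
 W':=\{\nu\in W(N)\mid\nu((D\setminus D')\cap K)<a-2\eta\}.
\]
This set is convex. It is relatively open because $(D\setminus D')\cap K$ is closed. For $\nu\in W'$, inequality \eqref{eq-aN} gives
\[
 \nu(D'\cap K)=\nu(D\cap K)-\nu((D\setminus D')\cap K)>(a-\eta)-(a-2\eta)=\eta .
\]
This is condition (a) for the new triple.

It suffices to check condition (b) at indices $l\ge N$. Choose $\nu'\in W^*(l)$ and put $\nu=t\mu+(1-t)\nu'$. By convexity, $\nu\in W(N)$. By \eqref{eq-loss},
\[
 \nu((D\setminus D')\cap K)<t\eta+(1-t)(a+\eta)=a+\eta-ta=a-3\eta .
\]
Thus $\nu\in W'$. Finally, $\varphi_l(\nu)\ge(1-t)\varphi_l(\nu')>(1-t)\theta$. Hence the new triple is admissible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-construction}]
Choose $\theta_0\in(\gamma,\theta)$. Put $D_0=\X$, which is the cylinder of the empty pattern, and $W_0=W$. The triple $(D_0,W_0,\theta_0)$ is admissible, since $\varphi_N(\nu_0)\ge\theta>\theta_0$ for all $N$.

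Choose $t_k\in(0,1)$ with $\theta_0\prod_{k\ge1}(1-t_k)\ge\gamma$, and finite sets $B_k$ whose union is $G$. Apply Lemma~\ref{lem-step} successively with $t_k$, $k$, and $B_k$. We obtain admissible triples $(D_k,W_k,\theta_k)$ with $\theta_k\ge\gamma$, and integers $n_k\ge k$.

The sets $D_k\cap K$ are nonempty, compact, and decreasing, so they have a common point $\alpha$. Since $\alpha\in D_k$, the values of $\alpha$ on $B_k$ lie in $A$. Therefore $\alpha\in K\cap A^G$. Moreover,
\[
 Q^\alpha_{n_k}(C_j)>\gamma\lambda(C_j)\qquad(j\le k).
\]
Let $Q$ be a limit point of $(Q^\alpha_{n_k})_k$. Then $Q(C)\ge\gamma\lambda(C)$ for every clopen set $C$, and hence for every Borel set.
\end{proof}

\subsection{The proof that property (T) is necessary}

\begin{proof}[Proof of Theorem~\ref{thm-negative}]
Apply Theorem~\ref{thm-construction} with $K=K^Z_1$ from \eqref{eq-K}, $W=\M_A$, $\nu_0=\lambda$, $\theta=1$, and $\gamma=1-\varepsilon$. The resulting record $\alpha$ is a $Z$-collective. By Proposition~\ref{prop-freq}, the only limit point of $(Q^\alpha_n)$ is $Q^\alpha$. For the last assertion, take $A=\N$ and $\lambda=\delta_{\boldsymbol\infty}$.
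\end{proof}

To refute condition (vii), we show that the oracle-free tests of a typical ergodic measure reject nothing that the symmetry does not already reject.

\begin{proposition}\label{prop-generic}
For a comeager set of measures $\mu\in\M_A$, the measure $\mu$ is proper and ergodic, and every collective in $A^G$ is an ensemble for $\mu$.
\end{proposition}

\begin{proof}
For a test $U=(U_n)$, let $H_U$ be the set of measures in $\M_A$ for which $U$ is valid. This set is closed, so its boundary in $\M_A$ is nowhere dense. There are countably many tests. By Lemma~\ref{lem-dense}, the proper ergodic measures that lie on none of these boundaries form a comeager set. Let $\mu$ be one of them.

Suppose that $U$ is valid for $\mu$. Then $H_U$ contains a neighborhood of $\mu$ in $\M_A$. A basic neighborhood prescribes the measures of finitely many clopen sets up to a positive error. So there is $s\in\N^+$ such that
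\[
 (1-2^{-s})\mu+2^{-s}\nu\in H_U\quad\text{for every }\nu\in\M_A .
\]
It follows that $\nu(U_{n+s})\le2^{-n}$ for all $n$ and all $\nu\in\M_A$.

If $A=\N$, the test $(U_{n+s})_n$ is therefore symmetric. If $A=\{0,1\}$, the test $(\tau_1^{-1}U_{n+s})_n$ is symmetric and agrees with $(U_{n+s})_n$ on $A^G$. In either case every collective in $A^G$ passes $U$.
\end{proof}

\begin{proof}[Completion of the proof of Theorem~\ref{thm-main}]
We refute (iv), (v), and (vii) in turn.

Let $Y\subset\N^G$ be an $F_\sigma$ set of measure one for every proper ergodic measure. Write $Y=\N^G\cap\bigcup_iY_i$ with $Y_i$ closed in $\X$. The countably many closed sets
\[
 \{\mu\in\M\mid\mu(Y_i\cap K_c)\ge1/c\}\qquad(i,c\ge1)
\]
cover the proper ergodic measures. By Lemma~\ref{lem-dense} and Baire's theorem, one of them contains a nonempty, convex, relatively open set $W$. Fix $\mu_0\in W$. For small $\theta>0$, the measure $\nu_0=(1-\theta)\mu_0+\theta\delta_{\boldsymbol\infty}$ belongs to $W$. Apply Theorem~\ref{thm-construction} with $K=Y_i\cap K_c$, $\lambda=\delta_{\boldsymbol\infty}$, and $\gamma=\theta/2$. It gives a collective $\alpha\in Y$ with $\sum_aP_\alpha(a)\le1-\theta/2$. Thus (iv) fails.

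Next, apply Theorem~\ref{thm-negative} with $A=\{0,1\}$ and $\lambda=(\delta_{\mathbf0}+\delta_{\mathbf1})/2$. We obtain a collective $\alpha\in\{0,1\}^G$ such that $Q^\alpha$ gives positive mass to two distinct fixed points. So $Q^\alpha\notin\E$, and by Lemma~\ref{lem-random}(ii) the record $\alpha$ is random for no ergodic measure. Thus (v) fails.

Finally, $\mathbf0$ and $\mathbf1$ are collectives, because they are ensembles for the invariant measures $\delta_{\mathbf0}$ and $\delta_{\mathbf1}$. By Proposition~\ref{prop-generic}, they are both ensembles for a single ergodic measure. Since $Q^{\mathbf0}\ne Q^{\mathbf1}$, condition (vii) fails.
\end{proof}

For ordinary sequences of trials we obtain the following counterpart of Theorem~\ref{thm-exch}.

\begin{corollary}\label{cor-stationary}
For every oracle $Z$ and every $\varepsilon\in(0,1)$, there is a one-sided infinite sequence of natural numbers with the following two properties.
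\begin{enumerate}
\item It passes every $Z$-test that is valid for all stationary probability measures on such sequences.
\item Every natural number has a limiting relative frequency in it, and these frequencies have sum at most $\varepsilon$.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm-negative} with $G=\Z$ and $m=\delta_1$, and take the sequence $\alpha(0)\alpha(1)\dotsc$. A test as in (i), applied to the nonnegative coordinates, is valid for every proper invariant measure. It is therefore symmetric by Proposition~\ref{prop-dual}.
\end{proof}

\section{Concluding remarks}\label{sec-concl}

For exchangeable trials on a countable sample space, countable additivity need not be postulated: each collective determines a discrete probability space and is an ensemble for it. Corollary~\ref{cor-stationary} shows that this conclusion is not hidden in the notion of a test, since the same notion of test fails to yield it for stationary trials. Among infinite computable groups acting on themselves, property~(T) is exactly what is needed. The restriction to computable groups serves to avoid an oracle, and all the proofs relativize to the multiplication table of an arbitrary countably infinite group.

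The records with deficient frequencies in Theorem~\ref{thm-negative} form a null set for every proper invariant measure. Our construction shows that this set nevertheless has no open neighborhood that is small for all of these measures at once. This is akin to the failure of Prohorov's theorem on certain $\sigma$-compact spaces~\cite{P73}.

We have not classified arbitrary symmetries $(G,I)$. Theorem~\ref{thm-positive} gives a sufficient condition for them, but our converse concerns the regular symmetry. The geometry of the invariant measures of more general actions is studied in~\cite{Au08,I26}. It would be interesting to know exactly which of these actions force countable additivity.

\end{document}
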